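# Deep Horseshoe Gaussian Processes Without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horseshoe Gaussian process priors adapt to a small set of active variables. The known rates carry a factor exponential in the number $d^*$ of these variables and become uninformative near $d^*=\sqrt{\log n}$. We ask what happens beyond that point, and when every variable is active. We take a uniform design and Hölder balls defined through the sup-distance. For $d^*\le c\log n$, the true dimension factor in the minimax rate is $(d^*)^{-\theta}$, where $\theta\in(0,1]$ is the fractional part of the smoothness $\beta$. For $\beta\le1$ the curse of dimensionality then stops: the minimax rate is exactly $(\log n)^{-\beta}$ in all dimensions between $\log n$ and $e^{\sqrt n}$. The tempered deep horseshoe posterior attains these rates adaptively, up to a constant for $\log\log n\le d^*\le c\log n$ and up to an iterated logarithm beyond. A single layer remains consistent, but for $d^*\ge e^{C\sqrt{\log n}}$ it cannot beat $(\log n)^{-\beta/2}$, whatever the prior on lengthscales. Depth thus essentially squares the rate on a class with no compositional structure.

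## 1. Introduction

Gaussian processes (GPs) with random lengthscales adapt to smoothness [20], to anisotropy [2] and to an unknown set of relevant variables [22]. Their compositions adapt to compositional structure [10], which a single Gaussian prior cannot do [13].

*Growing dimension.* Castillo and Randrianarisoa [7] put horseshoe priors on the inverse lengthscales, so that irrelevant directions are frozen. They allow the number $d^*$ of active variables to grow. For $d^*\le(\log n)^{1/2-\delta}$ they obtain the rate $C^{d^*}n^{-\beta/(2\beta+d^*)}$, up to logarithms, and the minimax lower bound $c^{d^*}n^{-\beta/(2\beta+d^*)}$. The upper bound exceeds one when $d^*$ is a large multiple of $\sqrt{\log n}$.

*Smoothness in high dimension.* When the dimension grows, the distance used to define smoothness matters. For Euclidean Lipschitz functions on the cube, Bizeul and Klartag [5] find the squared minimax risk $\log d/\log n$ in the range $d^5\le n\le e^{c\sqrt d\log d}$. The classes in [7] use the sup-distance. Austin [1] proved, in analogy with Friedgut's theorem [12], that Lipschitz functions for this distance are close to functions of boundedly many variables. Related estimation problems on the discrete cube are studied in [4, 9].

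This suggests two questions.

1. *Is sparsity needed?* We would like to know the true dependence of the minimax rate on the dimension, and whether horseshoe posteriors converge when no variable is irrelevant.
2. *Does depth help on a plain Hölder ball?* In fixed dimension one layer is already optimal up to logarithms.

Our answers are as follows.

1. We determine the minimax rate up to constants free of the dimension. This covers every $\beta$ when $d\le c\log n$, and every $d\le e^{\sqrt n}$ when $\beta\le1$ (Theorem 1). The main tools are a dimension-free Jackson inequality and a sharp entropy bound (Theorem 2).
2. The deep horseshoe posterior attains this rate without knowing $\beta$, $d^*$ or the active set. It loses at most $(\log\log n)^\beta$, and only when $d^*\gg\log n$ (Theorem 3).
3. In high dimension one layer attains only the square root of the minimax rate (Theorem 4).

Section 2 gives the setting, Sections 3 and 4 the results, and Section 5 a discussion. The statistical results are proved in Section 6. Theorem 2 is proved in Section 7 and the appendices.

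*Notation.* Let $I=[-1,1]$, let $\mu$ be the uniform law on $I^d$, and let $\|\cdot\|$ be the $L^2$ norm. Constants $c,C$ may change from line to line. They may depend on $\beta,K,\sigma_0,\rho$ and on fixed hyperparameters, but never on $n,d,d^*$. We always take $n$ large and $d\le e^{\sqrt n}$.

## 2. The model and the horseshoe priors

### 2.1. Regression over Hölder balls

We observe $Y_i=f_0(X_i)+\varepsilon_i$ for $i\le n$, with independent $X_i\sim\mu$ and $\varepsilon_i\sim\mathcal N(0,\sigma_0^2)$. Write $\beta=p+\theta$, with $p$ an integer and $0<\theta\le1$, and fix $K\ge1$. As in [7], $\mathcal F(d,d^*)$ is the set of $f:I^d\to I$ that depend on at most $d^*$ coordinates and satisfy
$$\|\partial^\alpha f\|_\infty\le K\quad(|\alpha|\le p),\qquad |\partial^\alpha f(x)-\partial^\alpha f(y)|\le K|x-y|_\infty^\theta\quad(|\alpha|=p).$$

### 2.2. The priors

Let $W$ be the centred GP with covariance $e^{-|z-z'|_2^2}$. With independent standard normal $\xi_\alpha$,
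$$W(z)=e^{-|z|_2^2}\sum_\alpha \xi_\alpha\frac{(\sqrt2z)^\alpha}{\sqrt{\alpha!}}.\tag{1}$$
Set $W^A(x)=W(Ax)$, where $Ax=(A_jx_j)_j$, and $\Psi(u)=(u\wedge1)\vee(-1)$. The prior $\mathsf{HGP}(\tau)$ is the law of $\Psi(W^A)$ when the $A_j$ are independent with half-horseshoe law $\pi_\tau$. We use only the following bounds from [7]:
$$\pi_\tau[0,a]\ge \frac{ca}\tau\ \ (a\le\tau),\qquad \pi_\tau[a,\infty)\le\frac\tau a,\qquad \pi_\tau[a,2a]\ge\frac{\tau}{10a}\ \ (a\ge\tau).\tag{2}$$

The prior $\mathsf{Deep\text{-}HGP}$ of [7] draws a depth $q$ and widths $d_1,\dots,d_q$. It then sets $f=g_q\circ\dots\circ g_0$, where the coordinates of $g_i$ are independent $\mathsf{HGP}(\tau_i)$ draws. We keep the choice $\tau_0=1/(nd^2)$ of [7, Theorem 4] and take $\tau_i=\tau$ fixed for $i\ge1$. We assume that, for all $q,w\ge1$,
$$\Pi[\text{depth }q,\ d_1=\dots=d_q=w]\ge e^{-Cqw^2\log(q+1)}.\tag{3}$$
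Independent geometric or shifted Poisson variables satisfy (3).

### 2.3. Key ingredients

*Tempered posteriors.* The posterior $\Pi_\rho[\cdot\mid X,Y]$ uses the likelihood raised to the power $\rho$. We say that it contracts at rate $\varepsilon_n$ over a class if, for some constant $M$,
$$\sup_{f_0}E_{f_0}\Pi_\rho[\|f-f_0\|\ge M\varepsilon_n\mid X,Y]\to0 .$$
For $\rho<1$ and functions bounded by one, this holds whenever $n\varepsilon_n^2\to\infty$ and, uniformly in $f_0$,
$$\Pi[\|f-f_0\|\le C\varepsilon_n]\ge e^{-Cn\varepsilon_n^2}.\tag{4}$$
This is the general theorem on fractional posteriors in [3, 7]. Indeed, for bounded functions the Kullback–Leibler divergence and its variation are at most $C\|f-f_0\|^2$, and the Rényi divergence is at least $c\|f-f_0\|^2$.

*Walsh functions.* Let $T(x)=1-2|x|$ and $\mathsf s_l(x)=\operatorname{sign}T^{\circ l}(x)$ for $l\ge0$. Under the uniform law on $I$ these are independent signs. The first $l$ of them identify the dyadic interval of generation $l$ containing $x$. Changing $\mathsf s_l$ alone reflects $x$ within that interval. A Walsh function is a finite product of distinct signs $\mathsf s_l(x_j)$.

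Let $E_l^p$ be the space of functions that are polynomials of degree at most $p$ on each interval of generation $l$. The hyperbolic cross
$$H_L=\sum_{l_1+\dots+l_d\le L}E^0_{l_1}\otimes\dots\otimes E^0_{l_d}$$
is spanned by Walsh functions with at most $L$ factors. Evaluating its generating function at $z=L/(4L+4d)$ gives
$$\dim H_L\le z^{-L}\Big(1+\frac z{1-2z}\Big)^d\le\big(7(1+d/L)\big)^L.\tag{5}$$

## 3. Main results I: the minimax rate in growing dimension

Define
$$\varepsilon_n^*(t)=t^{-\theta}\,n^{-\beta/(2\beta+t)}.$$

**Theorem 1 (minimax rate).** *There is $c_0=c_0(\beta)>0$ such that, if either $d\le c_0\log n$ or $\beta\le1$,*
$$\inf_{\hat f}\sup_{f_0\in\mathcal F(d,d)}E_{f_0}\|\hat f-f_0\|^2\asymp\varepsilon_n^*(d\wedge\log n)^2 .$$
*In particular, for $\beta\le1$ and $\log n\le d\le e^{\sqrt n}$, the minimax rate is $(\log n)^{-\beta}$.*

The lower bound in dimension $d^*$ also applies to $\mathcal F(d,d^*)$. So both exponential factors in [7] are replaced by $(d^*)^{-\theta}$. This gain is what allows consistency when $n^{-\beta/(2\beta+d)}$ no longer tends to zero. It comes from the next result, in which $\mathcal L_d$ is the set of $f:I^d\to I$ that are 1-Lipschitz for $|\cdot|_\infty$.

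**Theorem 2 (dimension-free approximation).** *There is a universal $C$ such that, for all $d\ge1$, all integers $L\ge2$ and all $f\in\mathcal L_d$:*

*(a) $f$ is within $L^2$ distance $C/L$ of $H_L$;*

*(b) $f$ is within $C(\log L)/L$ of a polynomial of total degree at most $L$;*

*(c) $f$ is within $C/L$ of the span of at most $L^{CL}$ Walsh functions from $H_L$;*

*(d) $\mathcal L_d$ has a $(C/L)$-net in $L^2$ of log-cardinality at most $C4^L\log(2d)$.*

Poincaré's inequality alone would give $L^{-1/2}$ in (a).

**Corollary 1.** *(i) If $\beta\le1$, Theorem 2 holds for $\mathcal F(d,d)$ with each error raised to the power $\beta$.*

*(ii) For any $\beta$ and any integer $r\ge0$, every $f\in\mathcal F(d,d)$ is within $C2^{-r\beta}d^{-\theta}$ of*
$$V_r=\sum_{l_1+\dots+l_d\le d}E^p_{r+l_1}\otimes\dots\otimes E^p_{r+l_d},\qquad \dim V_r\le\big(14(p+1)2^r\big)^d .$$

## 4. Main results II: several layers against one

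### 4.1. The deep prior

Let $\lambda_n=\min\{\log(e+d^*/\log n),\ \log\log n\}$. This is bounded when $d^*=O(\log n)$.

**Theorem 3 (deep horseshoe GP).** *Let $0<\rho<1$ and $\log\log n\le d^*\le d$. Suppose that either $d^*\le c_0\log n$ or $\beta\le1$. The $\rho$-posterior of $\mathsf{Deep\text{-}HGP}$ contracts over $\mathcal F(d,d^*)$ at rate*
$$\lambda_n^\beta\,\varepsilon_n^*(d^*\wedge\log n).$$

For $d^*=O(\log n)$ this is the minimax rate, with no logarithmic loss. For $\beta\le1$ the rate is never worse than $(\log\log n/\log n)^\beta$, even if all of $e^{\sqrt n}$ variables are active.

### 4.2. The single-layer prior

**Theorem 4 (one layer).** *Let $\beta\le1$.*

*(i) For $0<\rho<1$, the $\rho$-posterior of $\mathsf{HGP}(\tau_0)$ contracts over $\mathcal F(d,d)$ at rate $(\log\log n)^\beta(\log n)^{-\beta/2}$.*

*(ii) If $d^*\ge e^{C\sqrt{\log n}}$ with $C$ large, there is $f_0=f_{0,n}\in\mathcal F(d,d^*)$ with the following property. For every law of $A$ on $\mathbb R_+^d$ and every $0<\rho\le1$, the prior $\Psi(W^A)$ satisfies*
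$$E_{f_0}\Pi_\rho\big[\|f-f_0\|\le c(\log n)^{-\beta/2}\mid X,Y\big]\to0 .$$

In the function used for (ii), few variables matter near any given point, but these variables change from place to place. One layer must freeze a direction everywhere or nowhere. A composition does not have this constraint.

## 5. Discussion and open questions

*The design.* The upper bounds of [7] hold for every design, and ours cannot. If the design is uniform on $\{\pm1\}^d$, every function bounded by one is Lipschitz on its support, and consistency fails for $2^d\gg n$. Theorems 3 and 4(i) do extend, through (4), to designs whose density with respect to $\mu$ is bounded by a constant.

*The remaining iterated logarithm.* We do not know whether $\lambda_n$ can be removed from Theorem 3. The net in Theorem 2(d) is not explicit, so the deep prior has to use (c). The gap between $L^{CL}$ and $C^L$ is of the same kind as the one left in [15] for the Fourier entropy–influence conjecture.

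*Higher smoothness.* For $\beta>1$, the class contains the functions $c\sin(d^{-1/2}\sum_j\pm x_j)$, whose Lipschitz constants grow with $d$. Its minimax rate for $d\gg\log n$ is left open.

## 6. Proof of the main results

### 6.1. Proof of Theorem 1

*Upper bound.* Let $d\le c_0\log n$, and let $r$ be the largest integer with
$$14(p+1)2^r\le e^{-10}n^{1/(2\beta+d)}.\tag{6}$$
For small $c_0$ we have $r\ge0$. By Corollary 1(ii), the orthogonal series estimator on $V_r$ has bias at most $C\varepsilon_n^*(d)$. Its variance is at most
$$(1+\sigma_0^2)\dim V_r/n\le Ce^{-10d}n^{-2\beta/(2\beta+d)}\le C\varepsilon_n^*(d)^2 .$$

Now let $\beta\le1$ and $d>c_0\log n$. A uniformly bounded class with an $\varepsilon$-net of cardinality $N\ge2$ has squared minimax risk at most $C(\varepsilon^2+n^{-1}\log N)$; see [21]. Apply this to the net of Corollary 1(i) with $L=\lfloor(\log n)/8\rfloor$. Its log-cardinality is at most $n^{3/4}$.

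*Lower bound.* It suffices to prove the bound $c\,\varepsilon_n^*(d)$ for $d\le\log n$. Product bumps lose a factor $c^d$, so we build disjoint bumps that fill a constant fraction of the cube.

Let $\varrho(z)=\sum_j(\sqrt{1+z_j^2}-1)$, and let $v(t)$ be the volume of $\{\varrho\le t\}$. Since $\varrho\ge|z|_1-d$, we have $v(2d)\le(6e)^d$. Since $\varrho$ is convex and $\varrho(0)=0$,
$$v(2d+t)\le(1+t/2d)^d\,v(2d)\le e^{t/2}v(2d).$$
Put $h=n^{-1/(2\beta+d)}/12$ and $\gamma=1/16$. Draw a Poisson process $(z_i)$ on $\mathbb R^d$ with intensity $\gamma/(h^dv(2d))$, and set
$$u_i(x)=\exp\{2d-\varrho((x-z_i)/h)\}.$$
For fixed $x$ and $y\le1$, the expected number of $i$ with $u_i(x)\ge y$ is at most $\gamma y^{-1/2}$, with equality at $y=1$. The values below one therefore have expected sum at most $2\gamma$. So, with probability at least $\gamma e^{-\gamma}/2$, exactly one $u_i(x)$ is at least one and the others sum to at most $1/4$.

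Choose smooth $a,b:\mathbb R_+\to[0,1]$, with $a=0$ on $[0,\frac12]$, $a=1$ on $[1,\infty)$, $b=1$ on $[0,\frac14]$ and $b=0$ on $[\frac12,\infty)$. Define
$$\varphi_i=a(u_i)\,b\Big(\sum_{i'\ne i}u_{i'}\Big).$$
By Fubini's theorem, some realisation has $\sum_i\|\varphi_i\|^2\ge c$. Only finitely many $\varphi_i$ are nonzero on $I^d$. Each $\varphi_i$ and its derivatives vanish outside $\{u_i>\frac12>\sum_{i'\neq i}u_{i'}\}$. These sets are disjoint, and each has $\mu$-measure at most $(12h)^d$.

All derivatives of positive order of $\sqrt{1+z^2}$ are bounded. Hence $|\partial^\alpha u_i|\le Ch^{-|\alpha|}u_i$ for $|\alpha|\le p+1$, with $C$ free of $d$. As $a'$ and $b'$ have compact support, $|\partial^\alpha\varphi_i|\le Ch^{-|\alpha|}$. For signs $\omega_i$ and $|\alpha|=p$, the function $f_\omega=\varepsilon\sum_i\omega_i\varphi_i$ thus satisfies
$$|\partial^\alpha f_\omega(x)-\partial^\alpha f_\omega(y)|\le C\varepsilon h^{-p}\min(1,d|x-y|_\infty/h)\le C\varepsilon h^{-\beta}d^\theta|x-y|_\infty^\theta .$$
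So $f_\omega\in\mathcal F(d,d)$ for $\varepsilon=ch^\beta d^{-\theta}$. Changing one sign gives a Kullback–Leibler divergence at most $Cn\varepsilon^2(12h)^d\le C$. Assouad's argument [19] bounds the squared risk from below by $c\varepsilon^2\sum_i\|\varphi_i\|^2\ge c\,\varepsilon_n^*(d)^2$. ∎

### 6.2. Proof of Theorem 3

A *gate* is a map $\Psi(a_0+a_1u_1+a_2u_2+a_3u_1u_2)$, where $u_1,u_2$ are two input coordinates and $|a_i|\le2$. Gates with fewer active coordinates are allowed.

**Lemma 1.** *Let $\eta\le1/2$. Suppose that $A_j\in[1,2]$ on the active coordinates of a gate, and that the other $A_j$ sum to at most $c\eta$. Then $\Psi(W^A)$ is uniformly within $\eta$ of the gate with probability at least $\exp(-C\log^4(1/\eta))$.*

*Proof.* Split $z=Ax$ into active and inactive parts $(z',z'')$. By (1),
$$W(z)=e^{-|z''|_2^2}\big(W(z',0)+R(z)\big),$$
with $R$ independent of $W(\cdot,0)$. Since $\sum_k(\sqrt2a)^k/\sqrt{k!}\le e^{Ca}$ on $[0,2]$, termwise bounds give $E\sup|R|\le Cc\eta$.

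Expanding $e^{|z'|_2^2}$ shows that the polynomial of the gate has the form (1) in $z'$, with coefficients $|c_\alpha|\le C(1+|\alpha|)$. Require $|\xi_\alpha-c_\alpha|\le c\eta$ for the active multi-indices with $|\alpha|\le C\log(1/\eta)$. This event has probability at least $\exp(-C\log^4(1/\eta))$. The remaining terms of both series have expected supremum at most $c\eta$. Markov's inequality and independence finish the proof. ∎

Call $h$ *$(N,J,\ell)$-simple* if $h=\sum_{\nu\le N}c_\nu u_\nu$ with $\sum|c_\nu|\le n^C$, where each $u_\nu$ is a product of at most $C\log n$ factors $x_j$ or $\mathsf s_l(x_j)$. Here $j$ ranges over a set $\mathcal J$ of $J$ coordinates, $l<\ell$, and we require $N,J\le n$ and $2^\ell\le n^{1/8}$.

Call $x$ *good* if each $x_j$, $j\in\mathcal J$, is at distance more than $2n^{-1/2}$ from the endpoints of the intervals of generation $\ell$. The points that are not good have measure at most $CJn^{-3/8}$.

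**Lemma 2.** *Let $h$ be $(N,J,\ell)$-simple. With prior probability at least $\exp(-CNJ^2\log^6n-CJ\log d)$, there is a map $x\mapsto\tilde x\in I^{\mathcal J}$ such that $|\tilde x-x_{\mathcal J}|_\infty\le n^{-1/2}$ and $|f(x)-\Psi(h(\tilde x))|\le1/n$ at every good $x$.*

*Proof.* Use width $w=J+4$. We first require $J$ units of the first layer to be within $n^{-1/2}$ of the coordinates $x_j$, $j\in\mathcal J$. Their outputs define $\tilde x$. By (2), the inactive scalings of such a unit are all below $cn^{-1/2}/d$ with probability at least $1/2$. Its active scaling lies in $[1,2]$ with probability at least $\tau_0/10$. By Lemma 1, this layer costs at most $CJ(\log^4n+\log d)$ in negative log-probability.

The later layers carry $\tilde x$ in $J$ registers. The other four registers hold a sum, a product and two intermediate values. Since
$$T(u)=\Psi(1+2u)\,\Psi(1-2u),$$
two layers apply $T$. (Iterating tent maps is a familiar device for neural networks [18].) Applying $u\mapsto\Psi(2u)$ to $T^{\circ l}(\tilde x_j)$ a total of $\lceil\log_2n\rceil$ times gives exactly $\mathsf s_l(\tilde x_j)$ when $x$ is good.

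Let $B\le 2n^C$ be a power of two with $B\ge1\vee\sum|c_\nu|$. For each $\nu$, reset the product to one, compute and multiply in the factors of $u_\nu$ one at a time, and add $c_\nu u_\nu/B$ to the sum. Finally, apply $\Psi(2\,\cdot)$ to the sum $\log_2B$ times. This computes $\Psi(h(\tilde x))$ in $q\le CN\log^2n$ layers of gates.

Now perturb each of these gates by at most $\eta$. The input registers drift by at most $q\eta$. Each factor is computed afresh from them by $O(\log n)$ gates with bounded Lipschitz constants. Errors only add in the product and in the sum, and the final doublings multiply them by $B$. So the output moves by at most $n^C\eta$, and we take $\eta=n^{-C-1}$.

By (2) and Lemma 1, each of these at most $qw$ gates costs at most $C(w\log n+\log^4n)$. Adding the cost (3) of the architecture proves the lemma. ∎

We now verify (4). In every case the target rate $\varepsilon_n$ is $n^{-o(1)}$.

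*Case $d^*\le c_0\log n$.* Choose $r$ by (6) in dimension $d^*$, and let $h$ be the projection of $f_0$ on $V_r$ in the active coordinates. Then $\|h-f_0\|\le C\varepsilon_n$.

The space $V_r$ has a basis of monomials times Walsh functions. In $E^p_l$, the Gram matrix of this basis has least eigenvalue at least $c4^{-pl}$, as one sees by passing from Walsh functions to normalised indicators of intervals. Also, $h$ is an orthogonal sum of at most $4^{d^*}$ components, each in one of the tensor spaces defining $V_r$. Its coefficients are therefore at most $C^{d^*}2^{prd^*}\le n^C$. For $c_0$ small, $h$ is thus simple, with
$$J=d^*,\qquad \ell=r+d^*,\qquad N\le e^{-10d^*}n^{d^*/(2\beta+d^*)} .$$
Since $\log^6n\le e^{6d^*}$, the cost in Lemma 2 is at most $Cn\varepsilon_n^2$.

For good $x$, the points $x_{\mathcal J}$ and $\tilde x$ lie in the same dyadic cube of generation $\ell$. On that cube $h$ is a polynomial of degree at most $p$ in each variable, so its supremum is at most $(p+1)^{d^*}$ times its root mean square. By Markov's polynomial inequality, $h(\tilde x)-h(x)$ has $L^2$ norm on the good set at most
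$$n^{-1/2}d^*p^22^\ell(p+1)^{d^*}\|h\|\le n^{-1/4},$$
again for $c_0$ small. The other points contribute at most $n^{-1/8}$ to $\|f-f_0\|$. Since $\Psi$ is a contraction that fixes $f_0$, (4) follows.

*Case $\beta\le1$ and $d^*>c_0\log n$.* Let $L=\lfloor c\log n/\lambda_n\rfloor$ with $c$ small. Use Corollary 1(i), with Theorem 2(a) and (5) if $\lambda_n<\log\log n$, and with Theorem 2(c) otherwise. In both cases $f_0$ is within $CL^{-\beta}$ of its projection $h$ on $N\le n^{1/20}$ Walsh functions from $H_L$.

This $h$ is simple, with $\ell=L$ and $J\le NL\le n^{1/10}$. Moreover $h(\tilde x)=h(x)$ at good points, and the other points contribute at most $n^{-1/8}$ to $\|f-f_0\|$. The cost in Lemma 2 is at most $Cn^{3/5}$, so (4) holds. ∎

### 6.3. Proof of Theorem 4

*(i)* Let $L=\lfloor c\sqrt{\log n}/\log\log n\rfloor$. By Corollary 1(i) and Theorem 2(c), $f_0$ is within $CL^{-\beta}$ of its conditional expectation given some $J\le L^{CL}$ coordinates. That conditional expectation is in the same Hölder ball. By Theorem 2(b), it is within $CL^{-\beta}$ of a polynomial $P$ in those coordinates, of degree $D=\lceil L\log L\rceil$ and with $\|P\|\le1$. Expanding in Legendre polynomials shows that the absolute monomial coefficients of $P$ sum to at most $(CJ)^D$.

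Put $a=1/(JL)$. Require $A_j\in[a,2a]$ on the chosen coordinates and $A_j\le1/(dL)$ elsewhere. By (2) this has probability at least $(\tau_0/10)^J/2$, and it implies $|A|_2^2\le5/L^2$. By (1), the function $h=e^{-|Ax|_2^2}P$ lies in the reproducing kernel Hilbert space $\mathbb H$ of $W^A$, with
$$\|h\|_{\mathbb H}\le(CJD/a)^D\le e^{CL^2\log^2L}\le n^{1/4},\qquad\|h-P\|\le5/L^2 .$$

The terms of (1) with $\alpha\neq0$ have total variance at most $10/L^2$. Hence $\Pr(\|W^A\|\le C/L)\ge c/L$. The Cameron–Martin inequality for symmetric sets gives
$$\Pr(\|W^A-h\|\le C/L)\ge e^{-\sqrt n/2}\,c/L .$$
Since $J=n^{o(1)}$, the total cost is $n^{1/2+o(1)}$. This proves (4) with $\varepsilon_n=L^{-\beta}$.

*(ii)* Let $m=\lceil10\sqrt{\log_2n}\,\rceil$. Polynomials of degree at most $m/10$ on $\{\pm1\}^m$ form a space of dimension at most $2^{m/2}$. By Sauer's lemma, they generate at most $(2^m+1)^{2^{m/2}}$ sets $\{P>0\}$. Hoeffding's inequality, applied to a random table, then shows that there is $t:\{\pm1\}^m\to\{\pm1\}$ with
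$$tP\le0\text{ on at least a third of }\{\pm1\}^m\quad\text{whenever }\deg P\le m/10.\tag{7}$$

Split $m+m2^m\le d^*$ coordinates into an address $y\in I^m$ and blocks $z_b\in I^m$, indexed by $b\in\{\pm1\}^m$. With $\chi(u)=1\wedge10m\min_j|u_j|$, define
$$f_0(x)=\frac{m^{-\beta}}{20}\,\chi(y)\,\chi(z_b)\,t(\operatorname{sign}z_b),\qquad b=\operatorname{sign}y .$$
The product of the last three factors is continuous, bounded by one and $20m$-Lipschitz. So $f_0\in\mathcal F(d,d^*)$. We claim that, for every fixed $A$,
$$\Pr\big(\|\Psi(W^A)-f_0\|\le m^{-\beta}/60\big)\le e^{-cn^2}.\tag{8}$$
Call a block frozen if all its scalings are at most $2^{-m/4}$.

*Suppose that fewer than half of the blocks are frozen.* Then $\sum_j(A_j^2\wedge1)\ge2^{m/2-1}$. For independent uniform $X,X'$,
$$Ee^{-|A(X-X')|_2^2}\le\prod_j\big(1-c(A_j^2\wedge1)\big)\le n^{-5}.$$
Draw $n^2$ independent uniform points. With probability at least $3/4$, the covariance matrix of $W^A$ at these points is at least half the identity. In that case any $k$ of the values have joint density at most $\pi^{-k/2}$. The probability that four fifths of the values lie in $[-\frac14,\frac14]$ is then at most
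$$2^{n^2}(2\sqrt\pi)^{-4n^2/5}\le(3/4)^{n^2}.$$
On the event in (8), we have $\mu(|W^A|>\frac14)\le\frac1{10}$. Given such a path, with probability at least $1/4$ the points both satisfy the covariance bound and give four fifths of small values. So the probability in (8) is at most $4(3/4)^{n^2}$.

*Suppose that at least half of the blocks are frozen.* Where $b=\operatorname{sign}y$ is frozen, let $P$ be the Taylor polynomial of $W^A$ in $z_b$ at zero, of degree $\lfloor m/10\rfloor$, and let $R=W^A-P$. Elsewhere set $R=0$.

The $k$th derivative of $W$ along a unit vector has variance $(2k)!/k!$. By Taylor's formula, $R(x)$ has standard deviation at most $(2\sqrt m\,2^{-m/4})^{m/10}\le n^{-2}$. Gaussian concentration gives $\Pr(\|R\|>2/n)\le e^{-n^2/2}$.

Now fix the path and all coordinates except the signs of $z_b$. Then $P$ is a polynomial of degree at most $m/10$ in those signs. Each factor $\chi$ equals one with probability at least $0.9$, independently of all signs. By (7), there is a set of measure at least $1/8$ on which $b$ is frozen, $|f_0|=m^{-\beta}/20$ and $f_0P\le0$. Hence
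$$\|\Psi(W^A)-f_0\|\ge m^{-\beta}/(20\sqrt8)-\|R\|,$$
which proves (8).

We conclude as in [6]. With probability tending to one, the likelihood ratio between any two functions bounded by one is at most $e^{Cn}$. Integrating (8) over $A$, the posterior mass of the ball is at most $e^{Cn-cn^2}$. ∎

## 7. Dimension-free bounds for Lipschitz and Hölder functions

### 7.1. A Jackson inequality

Let $e_0=1$ and $e_k(x)=\sqrt2\cos(\pi k(x+1)/2)$. Write $f_k$, $k\in\mathbb N^d$, for the coefficients of $f$ in the tensor basis. For a symmetric measure $\nu$ on $\mathbb R$ with $\kappa=\int|t|\,d\nu<\infty$, set
$$\psi(k)=\int\big(1-\cos(\pi kt/2)\big)\,d\nu(t),\qquad\Lambda(k)=\sum_j\psi(k_j).$$

**Lemma 3.** *For $f\in\mathcal L_d$ and $M>0$, we have $\sum_{\Lambda(k)\ge M}f_k^2\le C\kappa^2/M^2$.*

*Proof.* Extend functions to the torus $(\mathbb R/4\mathbb Z)^d$ by reflection, which preserves Lipschitz constants. We apply an $L^1$ estimate to $g|g|$, where $g$ is Lipschitz. Since $(a-b)^2\le2\big|a|a|-b|b|\big|$, the shift $g^{j,t}$ of $g$ by $t$ in coordinate $j$ satisfies
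$$\|g^{j,t}-g\|^2\le4|t|\int|g|\,|\partial_jg|\,d\mu .$$
Also $\sum_j|\partial_jg|\le\operatorname{Lip}(g)$ almost everywhere. Sum over $j$, integrate against $\nu$ and use Parseval's identity to get
$$\sum_k\Lambda(k)g_k^2\le2\kappa\operatorname{Lip}(g)\,\|g\|.\tag{9}$$

The multiplier $P_s=e^{-s\Lambda}$ is convolution with the law of $d$ independent Lévy processes at time $s$. So $g_s=(1-P_s)^2f$ is 4-Lipschitz. Let $\phi(u)=(1-e^{-u})^4$, so that $\|g_s\|^2=\sum_k\phi(s\Lambda(k))f_k^2$. We have
$$\phi(2u)/\phi(u)=(1+e^{-u})^4\ge16e^{-2u}\ge16(1-2u),$$
that is, $\phi(u)\le\phi(2u)/16+2u\phi(u)$. Together with (9), this gives
$$\|g_s\|^2\le\|g_{2s}\|^2/16+16\kappa s\|g_s\|.$$
Thus $a(s)=\|g_s\|/s$ satisfies $a(s)^2\le a(2s)^2/4+16\kappa a(s)$. In particular, $a(2s)\le32\kappa$ implies $a(s)\le32\kappa$. As $a(s)\to0$ at infinity, this bound holds for all $s$. Taking $s=1/M$ proves the lemma. ∎

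### 7.2. Proof of Theorem 2(a) and (b)

We use two choices of nested spaces $E_l$ and of $\nu$.

- For (a), take $E_l=E_l^0$ and $d\nu=e^{-\pi|t|/2}|t|^{-1}dt$. Then $\psi(k)=\log(1+k^2)$, $\kappa=4/\pi$ and $\operatorname{dist}(e_k,E_l)\le Ck2^{-l}$.
- For (b), take $E_l$ to be the polynomials of degree at most $l$, and $d\nu=t^{-2}\mathbf 1_{1/L\le|t|\le2}\,dt$. Then $\psi(k)\ge k$ for $k\le L$, $\kappa=2\log(2L)$ and $\operatorname{dist}(e_k,E_l)\le(Ck)^{l+1}/(l+1)!$.

Let $\mathsf N$ be the operator equal to $0$ on constants and to $l$ on $E_l\ominus E_{l-1}$. In both cases $\|2^{\mathsf N/4}e_k\|\le e^{C\psi(k)}$ for $1\le k\le L$.

Consider the map $e_k\mapsto e^{-a\psi(k)}2^{\mathsf N/4}e_k$ on the span of $e_0,\dots,e_L$. It fixes constants and sends centred functions to centred functions. For a large universal $a$, its Hilbert–Schmidt norm on centred functions is at most one. So it is a contraction, and so is its $d$th tensor power.

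Let $h$ be the part of $f$ with $\Lambda(k)<M$ and $|k|_\infty\le L$. Writing $\mathsf N_j$ for $\mathsf N$ acting on coordinate $j$, we obtain
$$\|2^{\sum_j\mathsf N_j/4}h\|\le e^{aM}.$$
Hence $h$ is within $2^{-L/4}e^{aM}$ of the spectral subspace $\{\sum_j\mathsf N_j\le L\}$, which is the approximating space in each case. Take $M=L\log2/(8a)$, so that this distance is at most $2^{-L/8}$.

Finally, $\sum_k|k|_2^2f_k^2\le\int|\nabla f|_2^2\,d\mu\le1$. With Lemma 3 this gives $\|f-h\|\le C\kappa/L+1/L$. ∎

### 7.3. Proof of Corollary 1

*(i)* Suppose that $f$ has $\theta$-Hölder constant one, and let $\delta\le1$. The function
$$x\mapsto\inf_y\{f(y)+\delta^{\theta-1}|x-y|_\infty\}$$
is $\delta^{\theta-1}$-Lipschitz and uniformly within $\delta^\theta$ of $f$. An error $\delta$ for $\mathcal L_d$ therefore gives an error $2\delta^\theta$ for $f$.

*(ii)* The dimension bound follows from (5). Rescaling each dyadic cube of generation $r$ reduces the approximation claim to $r=0$, with a factor $2^{-r\beta}$. If $p=0$, use (i) with $L=d$; the case $d=1$ is immediate.

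Let $p\ge1$. For each $j$, approximate $\partial_j^pf$ within $Cd^{-\theta}$ by an element of $H_d$. Integrate that element $p$ times in $x_j$ to obtain $F_j\in V_0$. Define $\mathsf N_j$ as above, but from the spaces $E_l^p$, with $\mathsf N=0$ on $E_0^p$. Since $\operatorname{dist}(u,E_l^p)\le C2^{-lp}\|u^{(p)}\|$ in one variable, $u_j=f-F_j$ satisfies
$$\langle \mathsf N_ju_j,u_j\rangle\le C\|\partial_j^pu_j\|^2\le Cd^{-2\theta}.$$
The projection $Q$ on $V_0^\perp=\{\sum_j\mathsf N_j>d\}$ commutes with each $\mathsf N_j$, and $Qf=Qu_j$. Therefore
$$d\,\|Qf\|^2\le\sum_j\langle \mathsf N_jQu_j,Qu_j\rangle\le Cd^{1-2\theta}.\qquad∎$$

## Appendix A. Sparse Walsh expansions

For $F:\{\pm1\}^D\to[-1,1]$, let $\hat F(S)$ be its Fourier coefficients and $\chi_S$ the characters. Let $\nabla_iF$ be half the change in $F$ when bit $i$ is flipped, and put $\operatorname{Inf}(F)=\sum_i\|\nabla_iF\|_1$. If $F$ is the conditional expectation of a Lipschitz $f$ given finitely many signs $\mathsf s_l(x_j)$, the reflection property in Section 2.3 gives
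$$\operatorname{Inf}(F)\le2\int|\nabla f|_1\,d\mu.\tag{10}$$

The next lemma is a variant of results of Kelman, Kindler, Lifshitz, Minzer and Safra [15]. The proof combines their random partitions with the halving argument used for Bohnenblust–Hille inequalities [8]; see also [14].

**Lemma 4.** *For a universal $C$ and every integer $k\ge2$,*
$$\sum_{|S|\le k,\ |\hat F(S)|\le k^{-Ck}}\hat F(S)^2\le(1+\operatorname{Inf}(F))\,k^{-10}.$$

*Proof.* We use hypercontractivity [16] in the form $\|G^{\le u}\|_2\le(\gamma-1)^{-u/2}\|G\|_\gamma$ for $1<\gamma\le2$, where $G^{\le u}$ is the part of degree at most $u$.

Let $u=\lceil\log_2(24k)\rceil$, and let $b$ be the least power of two with $bu\ge6k$. Then $bu\le12k$. Assign the bits independently and uniformly to $b$ blocks. Call $S$ balanced if it has at most $u$ elements in each block. A set with $|S|\le k$ is unbalanced with probability at most $b(ek/bu)^u\le1/2$.

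Fix the partition and group the blocks dyadically. Define $1/\gamma_r=1/2+2^{-r}/(8u)$. For a group $U$ of $2^r$ blocks, let $F_z$ be the restriction obtained by fixing the bits outside $U$ to $z$. Let $N_U(z)$ be the $\ell_{\gamma_r}$ norm of $(\hat F_z(S))$ over balanced $S\subset U$, and put $n_U^2=E_zN_U(z)^2$.

*One block.* Let $G=F_z$ and $w_i=\|(\nabla_iG)^{\le u}\|_2^2$. Then $w_i\le1$ and $\sum_i w_i\le u$. Hypercontractivity with $\gamma=3/2$ gives $w_i^{3/4}\le2^u\|\nabla_iG\|_1$.

Put $w_S=\prod_{i\in S}w_i$. We have $\sum_Sw_S\le e^u$, and $w_S^{-1/(4u)}\le\sum_{i\in S}w_i^{-1/4}$ for $1\le|S|\le u$. By Hölder's inequality, omitting zero coefficients,
$$N_U(z)^2\le\Big(\sum_Sw_S\Big)^{1/(4u)}\sum_{|S|\le u}\hat G(S)^2w_S^{-1/(4u)}\le2\Big(1+\sum_iw_i^{3/4}\Big).$$
So $n_U^2\le2^{u+1}(1+\operatorname{Inf}(F))$.

*Merging two groups.* Let $U=U'\cup U''$, and arrange the balanced coefficients of $F_z$ in a matrix $a$ indexed by $(S\cap U',S\cap U'')$. With $\gamma=\gamma_{r-1}$, the inequalities of Hölder and Minkowski give
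$$N_U(z)^2\le\|a\|_{\ell_\gamma(\ell_2)}\|a^{\top}\|_{\ell_\gamma(\ell_2)} .$$
Row $S'$ consists of Fourier coefficients, of degree at most $u2^{r-1}$, of the function $y\mapsto\hat F_{z,y}(S')$ on $\{\pm1\}^{U''}$. The hypercontractive constant for this degree is at most $e^{5/16}\le2$. Hence
$$\|a\|_{\ell_\gamma(\ell_2)}\le2\big(E_yN_{U'}(z,y)^\gamma\big)^{1/\gamma}\le2\big(E_yN_{U'}(z,y)^2\big)^{1/2}.$$
The same holds for columns, so $n_U^2\le4n_{U'}n_{U''}$.

At the top level the exponent $\gamma$ is at most $2-1/(48k)$, and the squared norm is at most $b^22^{u+1}(1+\operatorname{Inf}(F))$. Averaging over partitions gives
$$\sum_{|S|\le k}|\hat F(S)|^{\gamma}\le Ck^3(1+\operatorname{Inf}(F)).$$
Multiplying by $(k^{-Ck})^{2-\gamma}$, with $C$ large, proves the lemma. ∎

*Proof of Theorem 2(c).* Project $f$ on $H_L$ using (a). By (10) and Lemma 4, discarding the coefficients below $L^{-CL}$ costs at most $CL^{-5}$. By Parseval's identity, at most $L^{2CL}$ coefficients remain. ∎

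## Appendix B. The entropy bound

We now replace $L^{CL}$ by $C^L$, at the price of using nonlinear descriptions. In this appendix, $F$ is a random function with finitely many possible values, each a map from a finite probability space to $[-1,1]$. Put $V=E\|F\|^2$. We assume $V>0$, the other case being trivial.

A *description of size $t$* is a function $Z$ of $F$ with at most $2^t$ values. For integers $s\ge0$, let $\mathsf e_F(s)$ be the least value of $E\|F-E[F\mid Z]\|^2$ over descriptions of size $2^s$. Set $\mathsf e_F(s)=V$ for $s<0$, and
$$\Gamma_J(F)=\sum_{s=0}^J\mathsf e_F(s).$$

The next lemma shows that $\Gamma_J$ is almost subadditive over slices. Its proof uses an energy increment, in the spirit of correlation rounding [17].

**Lemma 5.** *For $F$ on a product of two spaces and $J\ge2$,*
$$\Gamma_J(F)\le E_x\Gamma_J(F(x,\cdot))+E_y\Gamma_J(F(\cdot,y))+CV\log(J/V).$$

*Proof.* Let $\eta=V/(J+1)^2$ and $a=\lceil C\log(J/V)\rceil$, with $C$ large. Let $G_{x,j}$ collect optimal descriptions of $F(x,\cdot)$ of sizes $2^0,\dots,2^j$, and let $G_{x,-1}$ be constant. For $-1\le j\le J$, put
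$$\phi_j(Z)=E_xE\big\|F(x,\cdot)-E[F(x,\cdot)\mid Z,G_{x,j}]\big\|^2\in[0,V].$$

Construct nested descriptions $Z_0,\dots,Z_J$, starting from a constant $Z_{-1}$. To obtain $Z_t$ from $Z_{t-1}$, append descriptions of size $2^{t+1}$ for as long as one of them lowers some $\phi_j$ by more than $\eta$. At most $(J+2)V/\eta$ descriptions are appended in all. So $Z_t$ has size at most $2^{t+a}$.

Fix $0\le s\le J$, put $N=2^s$, and draw independent points $x_1,\dots,x_N,y$. For $j=0,\dots,J-s$ in turn, reveal $Z_{j+s}$ and then $G_{x_1,j},\dots,G_{x_N,j}$. Let $\Delta_{ij}$ be the change in the conditional expectation of $F(x_i,y)$ when $G_{x_i,j}$ is revealed.

At that moment, what is known from the other rows is a description of size at most $2^{j+s+1}$ that does not involve $x_i$. Averaging over $x_i$ and $y$, the stopping rule gives
$$E\Delta_{ij}^2\ge\phi_{j-1}(Z_{j+s})-\phi_j(Z_{j+s})-\eta.\tag{11}$$

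Let $M_i=\sum_j\Delta_{ij}$. Martingale orthogonality gives $\sum_jE\Delta_{ij}^2=EM_i^2=E[M_iF(x_i,y)]$. Let $\tilde F$ be the optimal reconstruction of $F(\cdot,y)$ from a description of size $2^{s-a}$, or zero if $s<a$. Then
$$EM_i^2=E[2M_iF(x_i,y)-M_i^2]\le E\big(F(x_i,y)-\tilde F(x_i)\big)^2+2E[M_i\tilde F(x_i)].$$
Given the points, for each fixed possible value $g$ of $\tilde F$, the sum $\sum_ig(x_i)M_i$ has at most $N(J+1)$ martingale increments, each bounded by 2. Azuma's inequality, applied to the at most $2^{2^{s-a}}$ possible values, gives
$$E\sum_iM_i\tilde F(x_i)\le3N\sqrt{(J+1)2^{-a}}\le N\eta .$$
Combining these bounds with (11),
$$\sum_{j=0}^{J-s}\big[\phi_{j-1}(Z_{j+s})-\phi_j(Z_{j+s})\big]\le E_y\mathsf e_{F(\cdot,y)}(s-a)+(J+3)\eta .$$

Now sum over $s$ and group the terms by $t=j+s$. The left side telescopes to $\sum_{t=0}^J[\phi_{-1}(Z_t)-\phi_t(Z_t)]$. Here $\phi_{-1}(Z_t)\ge\mathsf e_F(t+a)$ and $\phi_t(Z_t)\le E_x\mathsf e_{F(x,\cdot)}(t)$. Each of the two shifts by $a$ costs at most $aV$. ∎

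For $F$ on $\{\pm1\}^D$, define
$$\mathcal I=E\operatorname{Inf}(F),\qquad \mathcal M=E\sum_S\tbinom{|S|}2\hat F(S)^2,\qquad\ell_D=\lceil\log_2\log_2(4D)\rceil .$$

**Lemma 6.** *For every real $L\ge1$,*
$$\sum_{s\ge0}\mathsf e_F(s+\ell_D)\le C\,\mathcal A,\qquad\text{where }\mathcal A=\mathcal I+\mathcal M/L+LV^{4/5}.$$

*Proof.* Let $\mathcal K(L)$ be the best constant for a given $L$, over all $D$ and $F$.

*Step 1: a crude bound.* Let $P_k$ keep the terms of $F$ with $|S|\le k$ and $|\hat F(S)|>k^{-Ck}$. By Lemma 4,
$$E\|F-P_k\|^2\le2\mathcal M/k^2+(1+\mathcal I)k^{-10}.\tag{12}$$
We can describe $P_k$ to accuracy $k^{-5}$ with $k^{Ck}\log_2(4D)$ bits. Taking $k=\lfloor s^{2/3}\rfloor$ gives, for $s\ge1$,
$$\mathsf e_F(s+\ell_D)\le C\big(s^{-6}+(\mathcal I+\mathcal M)s^{-4/3}\big).\tag{13}$$
Since also $\mathsf e_F\le V$, summing shows that $\mathcal K(L)\le CL$.

From now on let $L$ be large, and put $J=\lceil(L/V)^6\rceil$. By (13), the terms with $s>J$ sum to at most $C\mathcal A/L$.

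*Step 2: reducing the number of bits.* We hash the bits into buckets, as in junta testing [11]. Let $k=J^4$ and $P=P_k$, which involves at most $k^{Ck}$ bits. For $D'=k^{C'k}$ with $C'$ large, a uniformly random map $h:[D]\to[D']$ is injective on those bits with probability at least $1-1/k$.

Draw $m=\lceil Ck^3\log(4D)\rceil$ independent uniform $\sigma_i\in\{\pm1\}^D$. By Hoeffding's inequality, with probability at least $1-1/k$,
$$\Big|\frac1m\sum_i\chi_S(\sigma_i)\Big|\le\frac1k\qquad\text{for all }1\le|S|\le2k.\tag{14}$$
For a function $G$, define $G^i(y)=G((\sigma_{i,j}y_{h(j)})_j)$ on $\{\pm1\}^{D'}$, and $\|G\|_*^2=m^{-1}\sum_i\|G^i\|^2$. Averaging over $\sigma$ gives $E\|G\|_*^2=\|G\|^2$.

Given $(h,\sigma)$, let $Z$ collect optimal descriptions of size $2^s$ of $F^1,\dots,F^m$. It has size at most $2^{s+\ell_D+a}$, with $a=\lceil C\log J\rceil$. Let $F'$ be a conditionally independent copy of $F$ given $(Z,h,\sigma)$, and let $P'$ be its truncation. Then
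$$2\mathsf e_F(s+\ell_D+a)\le E\|F-F'\|^2,\qquad E\|F-F'\|_*^2\le2E\mathsf e_{F^1}(s).$$

With probability at least $1-3/k$, (14) holds and $h$ is injective on the bits of $P$ and on those of $P'$. In that case $\|P\|_*=\|P\|$ and $\|P'\|_*=\|P'\|$, and the pairs $(S,S')$ with $h(S)=h(S')$ form a partial matching between the two Fourier supports. By (14) and the Cauchy–Schwarz inequality,
$$\big|\,\|P-P'\|^2-\|P-P'\|_*^2\,\big|\le2/k .$$
The remainders $F-P$ and $F'-P'$ obey (12) in both norms, and $F-F'$ is at most 2 in both norms. Hence
$$\mathsf e_F(s+\ell_D+a)\le E\mathsf e_{F^1}(s)+C(1+\mathcal I+\mathcal M)/\sqrt k .$$
Summing over $s\le J$ gives
$$\sum_{s\ge0}\mathsf e_F(s+\ell_D)\le E\Gamma_J(F^1)+aV+C\mathcal A/L.\tag{15}$$

On average over $\sigma$, passing from $F$ to $F^1$ preserves $V$ and does not increase $\mathcal I$ or $\mathcal M$. For $\mathcal I$, flip the bits of a bucket one at a time. For $\mathcal M$, note that cross terms average to zero and that no monomial gains degree.

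*Step 3: slicing.* Assign the $D'$ bits independently and uniformly to $b=\lceil L/\log^2L\rceil$ blocks. Apply Lemma 5 repeatedly, using the concavity of $v\log(J/v)$. This bounds $E\Gamma_J(F^1)$ by $CbV\log(J/V)$ plus the sum, over blocks, of the expected value of $\Gamma_J$ on a slice along that block.

Summed over blocks and averaged, the slices have total $\mathcal I$ at most $\mathcal I$ and total $V^{4/5}$ at most $bV^{4/5}$. Their total $\mathcal M$ is at most $\mathcal M/b$, since two bits share a block with probability $1/b$. Apply the definition of $\mathcal K(L/b)$ to each slice to obtain
$$E\Gamma_J(F^1)\le\mathcal K(L/b)\,\mathcal A+bV\ell_{D'}+CbV\log(J/V).$$
The last two terms, and $aV$, are at most
$$CbV\log(L/V)\le CbV^{4/5}\log L\le C\mathcal A/\log L .$$
With (15), this shows that $\mathcal K(L)\le\mathcal K(L/b)+C/\log L$ for all $L$ above a constant. Since $1\le L/b\le\sqrt L$, the increments along this recursion are dominated by a geometric series. Step 1 bounds $\mathcal K$ where the recursion stops. ∎

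*Proof of Theorem 2(d).* Apply Lemma 6 to the smoothed function with coefficients $e^{-|S|/L}\hat F(S)$. Smoothing does not increase the sup-norm, $\mathcal I$ or $V$. It makes $\mathcal M\le L\mathcal I$, and it changes $F$ by at most $\mathcal I/L$ in expected squared norm. As $\mathsf e_F$ is nonincreasing, for $s,L\ge1$,
$$\mathsf e_F(s+\ell_D)\le C\Big(\frac{\mathcal I}L+\frac{\mathcal I+LV^{4/5}}s\Big).\tag{16}$$

Let $f$ be uniform on a finite subset of $\mathcal L_d$, and fix an integer $s\ge2$. Suppose that a description $Z$ leaves a residual $g=f-E[f\mid Z]$ with $E\|g\|^2\le v$, where $s^{-2}\le v\le1$. The residual is 2-Lipschitz and bounded by 2.

Let $h_k=2^k\sqrt v$. Let $g_0$ be $g$ clipped at $\pm h_0$, and for $k\ge1$ let $g_k$ be the difference of the clippings at $\pm h_k$ and $\pm h_{k-1}$. Then $g=\sum_kg_k$, and only the $O(\log s)$ indices with $2^k\le4/\sqrt v$ occur. Each $g_k$ and its gradient vanish outside a set of expected measure at most $4^{1-k}$.

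Let $F_k$ be the conditional expectation of $g_k/h_k$ given the first $s$ signs of each coordinate. By (10), it has $\mathcal I\le C8^{-k}/\sqrt v$ and $V\le4^{1-k}$. Put $x=s\sqrt v\ge1$, and use (16) with $L=4\cdot2^{-7k/10}s/\sqrt x\ge1$. This gives
$$h_k^2\,\mathsf e_{F_k}(s+\ell_{sd})\le Cv\,2^{-3k/10}/\sqrt x .$$
The square roots of these errors are summable in $k$. So a further description of size $C(\log s)2^{s+\ell_{sd}}$ reduces the expected squared error to $Cv/\sqrt x+C4^{-s}$. This is at most $v/2$ if $v\ge C_1/s^2$ with $C_1$ large.

Starting from $v=1$, after $O(\log s)$ rounds the error is at most $C_1/s^2$. The total size is at most $C4^s\log(2d)$.

Finally, take the finite subset to be $(4\sqrt{C_1}/s)$-separated. By Markov's inequality, three quarters of its elements lie at distance less than $2\sqrt{C_1}/s$ from their reconstruction. Each reconstruction serves at most one such element. Every separated set therefore has log-cardinality at most $C4^s\log(2d)$, and a maximal one is the required net. ∎
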